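# Inverse-free projection method for Bayesian linear inverse problems with correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov methods select the regularization parameter of a Bayesian linear inverse problem cheaply because one subspace serves all parameter values. For correlated noise, this property has required an accurate solve with the noise covariance at every step. We prove that solves of fixed relative accuracy $1/20$ suffice, whatever the final accuracy. The inner residuals are fed back through a filter that cancels their effect on all parameter values at once. The same recurrence solves a family of shifted positive definite systems, with any preconditioner for one member, at the worst-case cost of a single system plus a polylogarithmic term. We then construct a method that computes the whole regularization path, including the discrepancy-principle solution, from matrix-vector products alone. A lower bound shows that no deterministic method is cheaper even when the parameter is given, up to a constant factor and an additive term. This holds for every prescribed decay of the singular values and yields the optimal trade-off between forward solves and covariance products.

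## 1. Introduction

Consider the linear inverse problem $b=Ax+\xi$, where $A\in\mathbb R^{m\times n}$, the noise is $\xi\sim\mathcal N(0,M)$, and the prior is $x\sim\mathcal N(0,\lambda N)$. The covariances $M$ and $N$ are positive definite. With $\|x\|_B=(x^\top Bx)^{1/2}$, the posterior mode is
$$
x_\lambda=\operatorname*{argmin}_x\ \big\{\lambda\|Ax-b\|_{M^{-1}}^2+\|x\|_{N^{-1}}^2\big\}. \tag{1.1}
$$
The parameter $\lambda$ is usually unknown. The discrepancy principle determines it from $\|Ax_\lambda-b\|_{M^{-1}}=\delta$, where $\delta^2$ is slightly larger than $m$. Other rules examine the whole path $\lambda\mapsto x_\lambda$.

The generalized Golub–Kahan bidiagonalization (gen-GKB) [1, 4] builds one subspace for all $\lambda$ without inverting or factorizing $N$. Li [18] combined it with the projected Newton method of [6] to obtain the solution and the parameter together. Every step, however, applies $M^{-1}$. Li remarks that this cannot be avoided, and that his method may therefore be a poor choice for correlated noise. The inexact gen-GKB of [3] also assumes that $M^{-1}$ is cheap.

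For one known $\lambda$ the inverse is easily removed, by solving a system with $M+\lambda ANA^\top$ [5]. But the Krylov subspaces of this matrix depend on $\lambda$. This is an instance of a long-standing difficulty: preconditioning destroys the shift invariance on which multi-shift methods rely. Invariance is retained by special polynomial preconditioners [12], nested multi-shift iterations [2], and accurately applied shift-and-invert operators [21]. General preconditioners are allowed in [24], and generalized Krylov subspaces in [16], but without a guarantee that all systems converge at the speed of one.

If $M^{-1}$ is instead applied by an inner iteration, inexact Krylov theory [23, 25] asks for an initial tolerance comparable to the final accuracy. Fixed inner tolerances are known to suffice for a single system [10]. To our knowledge, no such result was available for a continuum of shifts.

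The contributions of this paper are the following.

- We give a recurrence that solves $(X+tY)w=b$ for all $1\le t\le\Theta$ to accuracy $\varepsilon$, using any solver of relative accuracy $1/20$ for $X+Y$. Up to an additive polylogarithmic term, it makes $O(\sqrt\Theta\log(\Theta/\varepsilon))$ calls. This is the order of the conjugate gradient (CG) bound for the single value $t=\Theta$ with exact inner solves (Theorem 3.2).
- We construct an inverse-free projection method for (1.1) that adapts to the decay of the singular values. It returns the whole path and the discrepancy-principle pair (Theorem 4.1 and Corollary 4.4).
- We prove a matching lower bound, which holds already for one known $\lambda$ (Theorem 2.2). For polynomially ill-posed problems, the optimal cost is below the usual estimate for inner–outer gen-GKB by a power of the condition number of $M$.

Several tools are borrowed. Filtering past errors out of a band of interest is the principle of sigma-delta quantization [7, 11]. Our analysis uses generating functions as in [19] and a small-gain argument [26]. The inner solver is an augmented CG method [9] with a Chebyshev preconditioner [13]. The lower bound uses the resisting oracle of [20], on a chain subdivided as in lower bounds for distributed optimization [22]. Separate counts for two oracles are also studied, without spectral decay, in [17]. Randomized lower bounds for one linear system are proved in [8].

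Section 2 states the main result. Section 3 derives the recurrence, Section 4 analyzes the projection method, and Section 5 proves the lower bound. Section 6 concludes. Arithmetic is exact throughout, and $C$ denotes absolute constants.

## 2. Data-space formulation and main result

### 2.1. Data-space formulation

Put
$$
K=ANA^\top,\qquad w_\lambda=(M+\lambda K)^{-1}b,\qquad \beta=\|b\|_{M^{-1}}.
$$
After rescaling $N$, we may take the parameter range to be $0\le\lambda\le1$.

**Lemma 2.1.** *We have $x_\lambda=\lambda NA^\top w_\lambda$ and*
$$
\psi(\lambda):=\|Ax_\lambda-b\|_{M^{-1}}=\|w_\lambda\|_M .
$$
*Suppose that $\lambda\le1$ and*
$$
\|\tilde w_\lambda-w_\lambda\|_{M+\lambda K}\le\varepsilon\beta. \tag{2.1}
$$
*Then $\tilde x_\lambda=\lambda NA^\top\tilde w_\lambda$ satisfies $\|\tilde x_\lambda-x_\lambda\|_{N^{-1}}\le\varepsilon\beta$, and $|\|\tilde w_\lambda\|_M-\psi(\lambda)|\le\varepsilon\beta$.*

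*Proof.* For $x=\lambda NA^\top w_\lambda$ we have $b-Ax=Mw_\lambda$. Hence $\lambda A^\top M^{-1}(Ax-b)+N^{-1}x=0$, which is the optimality condition of (1.1). The estimates follow from $\|\tilde x_\lambda-x_\lambda\|_{N^{-1}}=\lambda\|\tilde w_\lambda-w_\lambda\|_K$ and the triangle inequality. ∎

For a matrix $Z$ of full column rank, the Galerkin solution
$$
\tilde w_\lambda=Z(Z^\top MZ+\lambda Z^\top KZ)^{-1}Z^\top b \tag{2.2}
$$
minimizes the left side of (2.1) over the range of $Z$. We call $Z$, stored with $MZ$, $KZ$ and $NA^\top Z$, an **$\varepsilon$-model** if (2.1) holds for every $\lambda\in[0,1]$. Evaluating a model needs no further products with $A$, $A^\top$, $M$ or $N$.

### 2.2. Cost model and main result

Fix $\kappa\ge4$ and a sequence $\rho_1\ge\rho_2\ge\dots\ge1$. Let $\mathcal P$ be the class of problems with
$$
I\preceq M\preceq\kappa I,\qquad \lambda_j(M^{-1}K)\le\rho_j\quad\text{for all }j,
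$$
where eigenvalues are listed in decreasing order. These eigenvalues are the squared singular values of the whitened operator $M^{-1/2}AN^{1/2}$. Thus $(\rho_j)$ describes both the signal-to-noise ratio and the degree of ill-posedness.

A method knows $b$ and the class, and accesses the matrices only through products with vectors. A product with $M$ costs $1$. A *forward product*, meaning one with $A$, $A^\top$ or $N$, costs an integer $\omega\ge1$. Other arithmetic is not counted. Define
$$
L=\log(1/\varepsilon),\qquad \Gamma=1+\frac{\sqrt\kappa}{\omega},\qquad
k_*=\max\{j\ge1:\ j\le\Gamma L\sqrt{\rho_j}\}. \tag{2.3}
$$

**Theorem 2.2.** *Let $0<\varepsilon\le(\kappa\rho_1)^{-2}$.*

*(a) For every problem in $\mathcal P$, Algorithm 2 computes an $\varepsilon$-model at cost at most*
$$
C\omega\big(k_*+\Gamma L^2\log(2\rho_1)\big).
$$
*It needs only $\kappa$, $\rho_1$, $\omega$ and $\varepsilon$ as parameters.*

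*(b) Let $m,n\ge\omega k_*$. Suppose a deterministic method returns $\tilde x$ with $\|\tilde x-x_1\|_{N^{-1}}\le\varepsilon\beta$ for every problem in $\mathcal P$ of these dimensions. Then its cost is at least $\omega\lfloor k_*/24\rfloor$ on some such problem with $N=I$.*

*In particular, suppose $k_*\ge24$ and $\rho_{k_*+1}\ge L^2\log^2(2\rho_1)$. Then one solution and the whole path both have complexity of exact order $\omega k_*$.*

The last statement follows from (a), (b) and the inequality $k_*+1>\Gamma L\sqrt{\rho_{k_*+1}}$.

**Example 2.3.** Let $\rho_j=\max\{1,\rho j^{-2p}\}$ with $p>0$. Fix $\kappa$ and $\omega$, and let $\rho\to\infty$ with $\varepsilon=\rho^{-3}$. The last statement of the theorem then applies, and $k_*\asymp(\Gamma L\sqrt\rho)^{1/(p+1)}$.

The usual CG estimate with outlying eigenvalues removed gives $k_0\asymp(L\sqrt\rho)^{1/(p+1)}$ steps for gen-GKB. Accurate inner CG solves bring this to $O(\sqrt\kappa\,Lk_0)$ products. For $\omega=1$, the optimal number is
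$$
(L\sqrt{\kappa\rho})^{1/(p+1)},
$$
which is smaller by the factor $L\kappa^{p/(2p+2)}$.

For $1\le\omega\le\sqrt\kappa$, Algorithm 2 uses $O(k_*)$ forward products and $O(\omega k_*)$ products with $M$. By (b), a method with at most $k_*/100$ forward products needs $\Omega(\omega k_*)$ products with $M$. So in this range the optimal numbers $n_F$ and $n_M$ of the two kinds lie, up to constants, on the curve
$$
n_M\,n_F^{\,p}\asymp L\sqrt{\kappa\rho}.
$$

This makes the remark in [18] precise. Accurate solves with $M$ are not needed at every step. But keeping the forward count of gen-GKB does cost about $\sqrt\kappa$ products with $M$ per step, which is the price of one crude solve.

## 3. Shifted systems with inner solves of fixed accuracy

Let $X,Y\succeq0$ with $H=X+Y\succ0$. We want $w(t)=(X+tY)^{-1}b$ for all $t\in[1,\Theta]$. An **$\eta$-solver** is any procedure that maps a vector $y$ to a vector $u$ with
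$$
\|y-Hu\|_{H^{-1}}\le\eta\|y\|_{H^{-1}}.
$$
It may be nonlinear and may change from call to call. A few CG steps with a good preconditioner are an example.

The construction has three steps. Proofs are collected in Section 3.2.

### 3.1. Derivation of the recurrence

**Step 1: Turn the family into one recurrence.** Write $t=s^{-2}$ and $s=1-\zeta$. Then
$$
T(\zeta):=X+s^{-2}Y=H+\sum_{i\ge1}(i+1)\zeta^iY .
$$
The Taylor coefficients $u_k$ of $T(\zeta)^{-1}b$ can be computed successively, with one solve $Hu_k=y_k$ each. Summing the series at $\zeta=1-t^{-1/2}$ gives $w(t)$. The recurrence is the backward Euler scheme for the wave equation $Xu''+Yu=0$. Its numerical damping is essential below.

**Step 2: Feed back the inner residuals.** Inexact solves leave residuals $e_k=y_k-Hu_k$. In terms of the generating functions $u(\zeta)=\sum u_k\zeta^k$ and $e(\zeta)=\sum e_k\zeta^k$, they give $Tu=b-e$, so the inner errors remain in the result. But each $e_k$ is known exactly. Given a scalar series $B(\zeta)=1+\sum_{i\ge1}B_i\zeta^i$, we subtract $\sum_{i\ge1}B_ie_{k-i}$ from $y_k$. The identity becomes
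$$
T(\zeta)u(\zeta)=b-B(\zeta)e(\zeta). \tag{3.1}
$$
The inner errors now disappear wherever $B$ vanishes.

**Step 3: Choose the filter.** The filter must be small at the wanted values of $\zeta$, and the feedback must be stable. For nodes $a_1,\dots,a_d\in(0,1)$, with repetitions allowed, set
$$
\varphi(s)=\prod_{i=1}^d\frac{s-a_i}{s+a_i},\qquad B(\zeta)=\frac{s\,\varphi(s)}{\varphi(1)} . \tag{3.2}
$$
The factor $\varphi$ supplies the zeros. The factor $s$ offsets the growth of $T^{-1}$ near $\zeta=1$.

> **Algorithm 1** (noise-shaped recurrence).
> **Input:** $X$, $Y$, $b$, an $\eta$-solver for $H$, the nodes, and a number of steps $q$.
> For $k=0,\dots,q-1$:
> 1. Set $y_0=b$. For $k\ge1$, set $y_k=-\sum_{i=1}^k\big[(i+1)Yu_{k-i}+B_ie_{k-i}\big]$.
> 2. Apply the solver to $y_k$ to obtain $u_k$.
> 3. Compute $Yu_k$ and $e_k=y_k-Hu_k$.
>
> **Output:** the function $w^{(q)}(t)=\sum_{k<q}(1-t^{-1/2})^ku_k$.

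Since $B$ is rational, line 1 can be implemented with $O(d)$ auxiliary vectors.

**Theorem 3.1.** *If $\eta\le\varphi(1)/17$, then for all $t\ge1$ and all $q$,*
$$
\|w^{(q)}(t)-w(t)\|_{X+tY}\le\Big(|\varphi(t^{-1/2})|+16\,t\,e^{-q/(2\sqrt t)}\Big)\|b\|_{H^{-1}} .
$$

The hypothesis involves only $\varphi(1)$, which stays near $1$ whenever $\sum a_i$ is small. Many zeros can therefore be placed near $s=0$ without tightening the inner tolerance. These are the values of $s$ that correspond to the hardest systems.

**Theorem 3.2.** *Let $\Theta\ge2$ and $0<\varepsilon\le1/2$. Put $r=\lceil\log_3(2/\varepsilon)\rceil$ and $L'=\log(\Theta/\varepsilon)$. Suppose a $\frac1{20}$-solver for $H$ is available.*

*(i) One run of Algorithm 1, with $\lceil2\sqrt\Theta\log(32\Theta/\varepsilon)\rceil$ steps, gives*
$$
\|w^{(q)}(t)-w(t)\|_{X+tY}\le\varepsilon\|b\|_{H^{-1}}\qquad\text{for all }t\in[100r^2,\Theta].
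$$

*(ii) The same accuracy can be reached on all of $[1,\Theta]$. This takes $O(\sqrt\Theta L')$ products with $Y$, and $O(\sqrt\Theta L'+L'^2\log L')$ solver calls and products with $H$.*

For (1.1), take $Y=K/\rho_1$, $X=M-Y$ and $t=1+\rho_1\lambda$, so that $H=M$. Projecting onto the span of the vectors $u_k$ gives the following.

**Corollary 3.3.** *Let $L'=\log((1+\rho_1)/\varepsilon)$. An $\varepsilon$-model can be computed from $O(\sqrt{\rho_1}L')$ forward products and $O(\sqrt{\rho_1}L'+L'^2\log L')$ solves with $M$ of relative accuracy $1/20$, each followed by one product with $M$.*

**Remark 3.4.** With $X=M$ and $Y=\lambda_0K$, a preconditioner for the one matrix $M+\lambda_0K$ serves all $\lambda\ge\lambda_0$. It need not be a function of the pencil, so multigrid cycles and incomplete factorizations are allowed. Theorem 3.2 also covers general-form Tikhonov regularization with penalty $\|Rx\|^2$, by taking $X=R^\top R$ and $Y=\lambda_0A^\top A$. The inner systems are then normal equations for the stacked matrix used in joint bidiagonalization [15].

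### 3.2. Proofs

**Proof of Theorem 3.1.** After a congruence by $H^{-1/2}$ we may assume $H=I$. Continue the recurrence beyond step $q$ with exact solves. Comparing coefficients shows that (3.1) holds as an identity of formal power series. From $\|e_k\|\le\eta\|y_k\|\le\eta(\|u_k\|+\|e_k\|)$ and $\eta\le\varphi(1)/17\le1/17$, we get
$$
\|e_k\|\le\frac{\varphi(1)}{16}\|u_k\|. \tag{3.3}
$$

*Bounds in the unit disc.* Let $|\zeta|<1$. Then $|s|<2$ and $|s|^2<2\operatorname{Re}s$. For every complex vector $v$,
$$
\operatorname{Re}\,v^*(sT)v=(\operatorname{Re}s)\big(v^*Xv+|s|^{-2}v^*Yv\big)\ge\tfrac14(\operatorname{Re}s)\|v\|^2 .
$$
Hence $T$ is invertible and $\|T^{-1}\|\le4|s|/\operatorname{Re}s$. Since $|\varphi(s)|\le1$ for $\operatorname{Re}s\ge0$,
$$
\|BT^{-1}\|\le\frac{4|s|^2}{\varphi(1)\operatorname{Re}s}\le\frac8{\varphi(1)} . \tag{3.4}
$$
On the circle $|\zeta|=R<1$ we have $|\sin\arg s|\le R$. Therefore $\|T^{-1}\|\le4(1-R^2)^{-1/2}$ there.

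*Stability.* For a vector series $v$, write $\|v\|_R^2=\sum_k\|v_k\|^2R^{2k}$. Let $u^{[k]}$ and $e^{[k]}$ be the truncations of $u$ and $e$ to their first $k$ terms. By (3.1), the analytic function $T^{-1}b-BT^{-1}e^{[k]}$ has first Taylor coefficients $u_0,\dots,u_{k-1}$. Parseval's identity on $|\zeta|=R$, with (3.3) and (3.4), gives
$$
\|u^{[k]}\|_R\le\frac{4\|b\|}{\sqrt{1-R^2}}+\frac8{\varphi(1)}\|e^{[k]}\|_R
\le\frac{4\|b\|}{\sqrt{1-R^2}}+\frac12\|u^{[k]}\|_R .
$$
Letting $k\to\infty$, we obtain $\|u\|_R\le8\|b\|(1-R^2)^{-1/2}$. In particular, $u$ and $e$ converge in the unit disc, and (3.1) holds there.

*Evaluation.* Now let $s=t^{-1/2}\in(0,1]$, $\zeta=1-s$ and $R=1-s/2$. Then $0\le\zeta\le R^2$ and $1-R^2\ge s/2$. By the Cauchy–Schwarz inequality, for every $k\ge0$,
$$
\sum_{i\ge k}\|u_i\|\zeta^i\le\frac{\|u\|_R\,R^k}{\sqrt{1-R^2}}\le\frac{16}{s}\,e^{-ks/2}\|b\|. \tag{3.5}
$$
At this point $I\preceq T\preceq s^{-2}I$. Taking $k=q$ in (3.5) gives
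$$
\|w^{(q)}(t)-u(\zeta)\|_T\le16s^{-2}e^{-qs/2}\|b\| .
$$
Using (3.1), (3.3), and (3.5) with $k=0$, we also get
$$
\|u(\zeta)-w(t)\|_T\le|B(\zeta)|\,\|e(\zeta)\|
\le\frac{s|\varphi(s)|}{\varphi(1)}\cdot\frac{\varphi(1)}{16}\cdot\frac{16}s\|b\|=|\varphi(s)|\,\|b\| .
$$
Adding the two estimates proves the theorem. ∎

**Proof of Theorem 3.2.** We use two elementary facts:
$$
\varphi(1)\ge1-2\sum_ia_i,\qquad\qquad
\Big|\frac{s-a}{s+a}\Big|\le\frac13\quad\text{for }\frac a2\le s\le2a. \tag{3.6}
$$

(i) Assume $\Theta\ge100r^2$, and choose $J\ge1$ with $100r^2\,16^J\ge\Theta$. Take the nodes $4^{-l}/(20r)$ for $0\le l<J$, each repeated $r$ times. Their sum is below $1/15$. Hence $\varphi(1)\ge13/15$, and $\eta=1/20$ is admissible.

For $t\in[100r^2,\Theta]$, the number $s=t^{-1/2}$ is within a factor $2$ of a node. So $|\varphi(s)|\le3^{-r}\le\varepsilon/2$. The choice of $q$ makes the second term in Theorem 3.1 at most $\varepsilon/2$.

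(ii) It remains to treat the intervals $[16^l,16^{l+1}]$ with $16^l<\min\{\Theta,100r^2\}$. There are $O(\log r)$ of them. For each, make one run with the single node $a=4^{-l}/2$, repeated $r$ times. Theorem 3.1 and (3.6) give accuracy $\varepsilon$ after $q_l=O(4^lL')$ steps, provided that $\eta\le\varphi(1)/17$.

Since $a\le1/2$, we have $\varphi(1)=e^{-2r\operatorname{artanh}a}\ge e^{-2.2ra}$. The required accuracy is therefore reached by $1+\lceil ra\rceil$ sweeps of iterative refinement with the given solver. Finally, $\sum_lq_l=O(\sqrt\Theta L')$ and $\sum_lq_l\,r4^{-l}=O(L'r\log r)$. ∎

## 4. Complexity analysis of the inverse-free method

Corollary 3.3 depends only on $\rho_1$. To benefit from the decay of $(\rho_j)$, we use an inner solver that retains its search space across all calls. The goal of this section is the following bound for the resulting method, Algorithm 2 below.

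**Theorem 4.1.** *Let $0<\varepsilon\le1/e$. For every problem in $\mathcal P$, Algorithm 2 returns an $\varepsilon$-model. Its dimension $Q$ satisfies, for every $j\ge0$,*
$$
Q\le4j+C\,\Gamma\big(L\sqrt{\rho_{j+1}}+L^2\log(2\rho_1)\big).
$$
*The algorithm uses $Q$ products with each of $A$, $A^\top$ and $N$, and $\omega Q$ products with $M$.*

Taking $j=k_*$ proves Theorem 2.2(a).

We first fix a preconditioner. Let $\mathcal T_\omega$ be the Chebyshev polynomial of degree $\omega$, and let $\tau=\mathcal T_\omega\big(\frac{\kappa+1}{\kappa-1}\big)$. Define a polynomial $\pi$ of degree $\omega-1$ by
$$
z\,\pi(z)=\frac{\tau-\mathcal T_\omega\big(\frac{\kappa+1-2z}{\kappa-1}\big)}{\tau+1}.
$$
On $[1,\kappa]$ this expression is at most $1$ and at least
$$
\frac{\tau-1}{\tau+1}=\tanh^2\big(\omega\operatorname{artanh}\kappa^{-1/2}\big)\ge\Gamma^{-2},
$$
where we used $\tanh z\ge z/(1+z)$. Thus $P=\pi(M)$ satisfies
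$$
\Gamma^{-2}P^{-1}\preceq M\preceq P^{-1}. \tag{4.1}
$$

Set $\eta=1/20$ and $\gamma=2\Gamma^2$. The following routine is applied to matrices $H\succeq M/2$ that are linear combinations of $M$ and $K$. The basis $Z$ is shared by all calls.

> **Routine 1** (recycled inner solver). Given $y$, set $S=0$ and repeat:
> 1. Compute the Galerkin solution $u$ of $Hu=y$ in the range of $Z$, and $f=y-Hu$. If $f=0$, return $u$.
> 2. Append $z=Pf$ to $Z$, and store $Mz$, $NA^\top z$ and $Kz$.
> 3. Increase $S$ by $\|f\|_P^{-2}$. If $(y^\top u)\,S\ge\gamma/\eta^4$, return $u$.

Only line 2 uses new products.

> **Algorithm 2** (inverse-free projection method).
> 1. Set $r=\lceil\log_3(4/\varepsilon)\rceil$, $q=\lceil80r\log((320r)^2/\varepsilon)\rceil$ and $J=\lceil\log_{16}(1+2\rho_1)\rceil$.
> 2. Set $\nu_l=16^l/(2\rho_1)$ and $X=M-\nu_0K$. Start with $Z$ empty.
> 3. For $l=0,\dots,J-1$, run $q$ steps of Algorithm 1 with $Y_l=\nu_lK/(100r^2)$. Use the node $1/(20r)$ repeated $r$ times, and Routine 1 as the solver for $H_l=X+Y_l$.
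> 4. Return $Z$ and the stored products.

Every $u_k$ lies in the range of $Z$, so Algorithm 1 needs no products of its own. Also $M/2\preceq X\preceq M$, so (4.1) gives $H_l\succeq P^{-1}/\gamma$.

We need two lemmas. Both use the following observation. Each residual is orthogonal to the current $Z$, which contains $P$ times every earlier nonzero residual. Hence *the nonzero residuals from all calls are mutually $P$-orthogonal*. In particular, $Z$ has full column rank and every call terminates.

Within one call, write $u^0,u^1,\dots$ for the iterates and $f_0,f_1,\dots$ for their residuals. Put
$$
u^\star=H^{-1}y,\qquad E=\|u^\star\|_H^2,\qquad \Delta_i=\|u^\star-u^i\|_H^2 .
$$
Galerkin orthogonality gives
$$
\Delta_i=f_i^\top u^\star,\qquad y^\top u^i=E-\Delta_i,\qquad
\|u^{i+1}-u^i\|_H^2=\Delta_i-\Delta_{i+1}. \tag{4.2}
$$

**Lemma 4.2.** *Routine 1 is an $\eta$-solver.*

*Proof.* This is clear if the routine stops in line 1. Suppose it stops in line 3 with the iterate $u^k$. The vectors $Pf_i$ are orthogonal in the $P^{-1}$ inner product. By (4.2) and Bessel's inequality,
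$$
\Delta_k^2\,S\le\sum_{i\le k}\frac{\Delta_i^2}{\|f_i\|_P^2}\le\|u^\star\|_{P^{-1}}^2\le\gamma E .
$$
The stopping test and $y^\top u^k\le E$ imply $S\ge\gamma/(\eta^4E)$. Hence $\Delta_k\le\eta^2E$, which is the claim. ∎

The next lemma shows that the $j$ largest eigenvalues are paid for only once, although the matrix and the right-hand side keep changing. Charging unproductive steps to a low-rank part of the matrix is related to the amortized analysis in [14].

**Lemma 4.3.** *Fix $j\ge0$, and put $\Lambda_l=2\big(1+\nu_l\rho_{j+1}/(100r^2)\big)$. Then*
$$
Q\le4j+q\sum_{l<J}\big(2+\eta^{-2}\sqrt{\gamma\Lambda_l}\big).
$$

*Proof.* Consider a transition $u^i\to u^{i+1}$ within a call with matrix $H_l$. Put
$$
d=u^{i+1}-u^i,\qquad g=P^{1/2}H_ld=P^{1/2}(f_i-f_{i+1}).
$$
Orthogonality of the residuals gives $\|g\|\ge\|f_i\|_P>0$. Call the transition *good* if $\|g\|^2\le\Lambda_l\|d\|_{H_l}^2$, and *bad* otherwise.

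*There are at most $4j$ bad transitions in the whole algorithm.* Let $\Pi$ be the orthogonal projector that removes the $j$ leading eigenvectors of $P^{1/2}KP^{1/2}$, with $\Pi=0$ if $j\ge m$. By (4.1) and the min–max principle, the remaining eigenvalues are at most $\rho_{j+1}$. Since $H_l\preceq M+Y_l$,
$$
\|\Pi g\|^2\le\|\Pi P^{1/2}H_lP^{1/2}\Pi\|\,\|d\|_{H_l}^2\le\tfrac12\Lambda_l\|d\|_{H_l}^2 .
$$
For a bad transition, the unit vector $g/\|g\|$ therefore has more than half of its squared norm in $\ker\Pi$. This subspace has dimension at most $j$, so an orthonormal family contains at most $2j$ such vectors.

Number the nonzero residuals consecutively across all calls. Transitions that start at even numbers involve disjoint sets of residuals, so their vectors $g$ are mutually orthogonal. The same holds for odd numbers. This gives the bound $4j$.

*Each call has few good transitions.* Suppose a call ends with the iterate $u^k$, where $k\ge1$. Let $\mathcal G$ be the set of indices $i\le k-2$ at which a good transition starts. At the iterate $u^{k-1}$, (4.2) gives
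$$
y^\top u^{k-1}\ge\frac1{\Lambda_l}\sum_{i\in\mathcal G}\|f_i\|_P^2,\qquad\qquad
S\ge\sum_{i\in\mathcal G}\|f_i\|_P^{-2}.
$$
By the Cauchy–Schwarz inequality, $(y^\top u^{k-1})S\ge|\mathcal G|^2/\Lambda_l$. The stopping test failed at this iterate, so $|\mathcal G|<\eta^{-2}\sqrt{\gamma\Lambda_l}$.

The call appends at most $k+1$ vectors, which is at most $|\mathcal G|+2$ plus its number of bad transitions. A call with $k=0$ appends at most one vector. Summing over the $qJ$ calls completes the proof. ∎

**Proof of Theorem 4.1.** Let $\lambda\in[0,1]$. Since $\nu_J\ge1+\nu_0$, there is an $l<J$ with $\nu_l\le\lambda+\nu_0\le16\nu_l$. Then
$$
M+\lambda K=X+tY_l,\qquad t=\frac{100r^2(\lambda+\nu_0)}{\nu_l}\in[100r^2,1600r^2].
$$
By (3.6), $\varphi(1)\ge0.9$ and $|\varphi(t^{-1/2})|\le3^{-r}\le\varepsilon/4$. The choice of $q$ gives $16te^{-q/(2\sqrt t)}\le\varepsilon/4$.

By Lemma 4.2, Theorem 3.1 applies. It provides a vector in the range of $Z$ whose error in the $(M+\lambda K)$-norm is at most
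$$
\tfrac\varepsilon2\|b\|_{H_l^{-1}}\le\varepsilon\beta .
$$
The Galerkin solution (2.2) is at least as accurate, so $Z$ is an $\varepsilon$-model.

For the dimension, note that $q=O(L^2)$, $q/r=O(L)$ and $J=O(\log(2\rho_1))$. Also $\sum_{l<J}\sqrt{\nu_l}\le C$, because $\nu_{J-1}\le3/2$. Substituting in Lemma 4.3 gives the bound on $Q$. Each appended vector takes one product with each of $A$, $A^\top$ and $N$, and $(\omega-1)+1$ products with $M$. ∎

We can now solve the noise-constrained problem of [18] without $M^{-1}$. Let $\tilde\psi(\lambda)=\|\tilde w_\lambda\|_M$ be the projected discrepancy.

**Corollary 4.4.** *Suppose $\psi(1)+\varepsilon\beta<\delta<(1-\varepsilon)\beta$. Let $x^*$ and $\lambda^*$ be the solution and the multiplier of*
$$
\min\|x\|_{N^{-1}}^2\quad\text{subject to}\quad\|Ax-b\|_{M^{-1}}^2\le\delta^2 .
$$
*Newton's method for $\tilde\psi(\lambda)=\delta$, started at $0$, needs no further products and converges monotonically to a root $\tilde\lambda\in(0,1)$. With $\chi=\beta/|\psi'(1)|$,*
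$$
|\psi(\tilde\lambda)-\delta|\le\varepsilon\beta,\qquad
|\tilde\lambda-\lambda^*|\le\chi\varepsilon,\qquad
\|\tilde x_{\tilde\lambda}-x^*\|_{N^{-1}}\le(1+\sqrt\chi)\,\varepsilon\beta .
$$

*Proof.* By simultaneous diagonalization, both $\psi$ and $\tilde\psi$ have the form $\big(\sum_ic_i^2(1+\lambda\theta_i)^{-2}\big)^{1/2}$ with $\theta_i\ge0$. Such a function is convex, and it is strictly decreasing unless it is constant. Lemma 2.1 gives $\tilde\psi(0)>\delta>\tilde\psi(1)$. This proves the statement about Newton's method, and Lemma 2.1 also gives the first estimate.

The optimality conditions give $x^*=x_{\lambda^*}$ with $\psi(\lambda^*)=\delta$, so $\lambda^*\in(0,1)$. Convexity gives $|\psi'|\ge|\psi'(1)|$ on $[0,1]$, which proves the second estimate.

In the singular vector coordinates of the whitened problem, $x_\lambda$ has entries $\lambda\sqrt{\theta_i}\,c_i/(1+\lambda\theta_i)$. Hence
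$$
\Big\|\frac{dx_\lambda}{d\lambda}\Big\|_{N^{-1}}^2=\sum_i\frac{\theta_ic_i^2}{(1+\lambda\theta_i)^4}\le\psi|\psi'|\le\beta|\psi'| .
$$
Integrating between $\lambda^*$ and $\tilde\lambda$ and using the Cauchy–Schwarz inequality gives
$$
\|x_{\tilde\lambda}-x^*\|_{N^{-1}}^2\le|\tilde\lambda-\lambda^*|\,\beta\,|\psi(\tilde\lambda)-\delta|\le\chi\varepsilon^2\beta^2 .
$$
Lemma 2.1 now gives the third estimate. ∎

## 5. Lower bound

This section proves Theorem 2.2(b). The hard problem is a chain in which $M$ couples neighboring nodes and $A$ couples nodes at distance $\omega$. Both kinds of products then move information along the chain at the same price, while $A$ has small rank.

Put $D=\lfloor k_*/24\rfloor$, and assume $D\ge1$. Put $\rho=\rho_{k_*}$ and $\alpha=(\kappa-2)/4$, so that $\alpha\ge\kappa/8$. On vectors $z=(z_0,\dots,z_{D\omega})$, define
$$
z^\top M_0z=\sum_{i=1}^{D\omega}\big[z_{i-1}^2+z_i^2+\alpha(z_i-z_{i-1})^2\big].
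$$
Then $I\preceq M_0\preceq\kappa I$.

Split this sum into $D$ cells of $\omega$ consecutive terms. By symmetry, the minimum of one cell with end values $z$ and $z'$ has the form
$$
\mathcal E(z,z')=h(z^2+z'^2)+g(z-z')^2 .
$$
Set $c=\rho(g+h/2)$, and define $A_0$ by
$$
(A_0^\top z)_d=\sqrt c\,(z_{(d-1)\omega}-z_{d\omega}),\qquad d=1,\dots,D .
$$
Let $b_0$ be the coordinate vector of node $0$.

**Lemma 5.1.** *We have $A_0A_0^\top\preceq\rho M_0$. The last entry of $A_0^\top(M_0+A_0A_0^\top)^{-1}b_0$ exceeds $\varepsilon$.*

*Proof.* Since $z^2+z'^2\ge(z-z')^2/2$, we have $\rho\,\mathcal E(z,z')\ge c(z-z')^2$. Summing over the cells proves the first claim.

We next estimate $h$ and $g$, using $\mathcal E(1,1)=2h$ and $\mathcal E(1,-1)=2h+4g$.

- The constant trial vector gives $0<h\le\omega$.
- Taking absolute values does not increase the energy of a cell, so $g\ge0$.
- The Cauchy–Schwarz inequality gives $\mathcal E(1,-1)\ge4\alpha/\omega$.
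- The trial vector with zero interior values gives $\mathcal E(1,-1)\le\kappa$.

Since $c=\rho\,\mathcal E(1,-1)/4$, the number $\sigma=g+c$ satisfies
$$
c\le\sigma\le2c,\qquad c\le\frac{\rho\kappa}4,\qquad
\frac h\sigma\le\frac1\rho\min\Big\{2,\frac{\omega^2}\alpha\Big\}.
$$
Define $\theta>0$ by $\cosh\theta=1+h/\sigma$. From $\theta^2\le2h/\sigma$ we obtain
$$
\theta\le\frac1{\sqrt\rho}\min\Big\{2,\frac{4\omega}{\sqrt\kappa}\Big\}\le\frac6{\Gamma\sqrt\rho}.
$$
By (2.3), $D\le\Gamma L\sqrt\rho/24$. Therefore
$$
\theta\le2,\qquad \theta D\le L/4,\qquad D\le L\sqrt{\kappa\rho}/16. \tag{5.1}
$$

Let $W_d$ be the entry of $(M_0+A_0A_0^\top)^{-1}b_0$ at node $d\omega$. After eliminating the interior nodes of the cells, $W$ minimizes
$$
\frac12\sum_{d=1}^D\big[h(W_{d-1}^2+W_d^2)+\sigma(W_{d-1}-W_d)^2\big]-W_0 .
$$
Substitution into the optimality equations verifies that
$$
W_d=\frac{\cosh(\theta(D-d))}{\sigma\sinh\theta\,\sinh(\theta D)} .
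$$
Use $\tanh(\theta/2)\ge\theta/3$ for $\theta\le2$, and $\sinh z\le ze^z$. With (5.1), the required entry satisfies
$$
\sqrt c\,(W_{D-1}-W_D)=\frac{\sqrt c\,\tanh(\theta/2)}{\sigma\sinh(\theta D)}
\ge\frac{e^{-\theta D}}{6D\sqrt c}\ge\frac{16\,\varepsilon^{1/4}}{3L\kappa\rho}.
$$
The right side exceeds $\varepsilon$, because $\kappa\rho\le\varepsilon^{-1/2}$ and $L\le4\varepsilon^{-1/4}$. ∎

**Proof of Theorem 2.2(b).** Let $U=(u_0,\dots,u_{D\omega})$ and $V=(v_1,\dots,v_D)$ have orthonormal columns in $\mathbb R^m$ and $\mathbb R^n$, respectively. Set
$$
M=I+U(M_0-I)U^\top,\qquad A=UA_0V^\top,\qquad N=I,\qquad b=u_0 .
$$
By Lemma 5.1, $M^{-1}K$ has at most $D\le k_*$ nonzero eigenvalues, each at most $\rho_{k_*}$. So the problem lies in $\mathcal P$. Moreover $\beta\le1$ and $v_D^\top x_1>\varepsilon$.

Suppose a deterministic method has cost below $\omega D$ on all these problems. We choose $U$ and $V$ while answering its queries. We maintain an index $i$, initially $0$, such that exactly $u_0,\dots,u_i$ and $v_1,\dots,v_{\lfloor i/\omega\rfloor}$ are fixed. Each new column is chosen orthogonal to the fixed columns and to all queries so far in its space, including the current query. There is room for this because $m,n\ge\omega k_*$.

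A query $z$ is thus orthogonal to every column that was not fixed when it was made. It is answered as follows.

- For $Mz$, increase $i$ by $1$. Since $M_0$ is tridiagonal, the answer involves only fixed columns.
- For $A^\top z$, increase $i$ by $\omega$. In terms of the old index, the answer involves only those $v_d$ with $(d-1)\omega\le i$. These are now fixed.
- For $Az$, the answer lies in the span of $u_0,\dots,u_i$. Leave $i$ unchanged. Products with $N=I$ reveal nothing.

The index $i$ never exceeds the cost incurred. At each stage the answers are consistent with a completion of $U$ and $V$, so the method must stop before its cost reaches $\omega D$. At that moment $v_D$ is not fixed.

Complete $U$ and $V$ by the same rule, with $v_D$ also orthogonal to the output $\tilde x$. On the resulting problem the method makes the same queries and returns the same output. Its error is at least $v_D^\top x_1>\varepsilon\ge\varepsilon\beta$, a contradiction. ∎

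**Remark 5.2.** The value $\psi(1)$ does not depend on $U$ or $V$. The lower bound therefore also holds for the noise-constrained problem with $\delta=\psi(1)$, even if its multiplier $\lambda^*=1$ is revealed.

## 6. Conclusion

Shift invariance does not require accurate inner solves. With residual feedback, a solver of fixed accuracy for one member of a positive definite pencil serves a whole interval of parameters. For Bayesian inverse problems with correlated noise, this gives the regularization path and the discrepancy-principle solution from matrix-vector products alone. When the additive term in Theorem 2.2 is of lower order, the cost is within a constant factor of what any deterministic method needs for one known parameter.

The results have limitations. The lower bound covers deterministic methods, and the cost model assumes that forward products are at least as expensive as products with $M$. We do not claim that the additive term is optimal, and it can dominate for severely ill-posed problems. The constants have not been optimized, and Algorithm 2 stores its whole basis. We report no numerical experiments, and the behavior in finite precision remains to be studied.
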